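# The Price of Smoothness in the Canonical Probability-One Homotopy for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical probability-one homotopy for minimizing a convex function over the nonnegative orthant is built from a $C^2$ complementarity function. This paper asks what that smoothness costs. Suppose the function is regular, as it must be to avoid singular Jacobian matrices at nondegenerate solutions. Then there are separable quadratic programs in $n$ variables, with condition number arbitrarily close to one, whose zero curves from sufficiently small starting points have at least $3^n-1$ turning points and exponential arc length. None of the three hypotheses (two derivatives, regularity, a small start) can be dropped. For Mangasarian's cubic function, a positive start, and a convex quadratic program with bounded solution set, the curve ends at a critical point of an Itakura–Saito divergence on that set. This point solves a convex problem when the start is large. For starts in the unit cube it is PSPACE-hard to approximate, even for nonnegative least squares.

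**Key words.** complementarity function, convex quadratic programming, probability-one homotopy, PSPACE-hardness, turning point

**AMS subject classifications.** 65H20, 68Q17, 90C20, 90C33

## 1. Introduction

Consider the problem
$$\min f(x)\quad\text{subject to}\quad x\ge0, \tag{1.1}$$
where $f$ is convex with gradient $F$. The canonical probability-one homotopy map for (1.1) [17], [18] is
$$\rho_a(\lambda,x)=\lambda K(x)+(1-\lambda)(x-a),\qquad K_i(x)=\phi\big(F_i(x),x_i\big), \tag{1.2}$$
where $\phi$ is Mangasarian's cubic [14],
$$\phi(s,t)=s^3+t^3-|s-t|^3. \tag{1.3}$$
Suppose $f$ is $C^3$ and the solution set is nonempty and bounded. Watson [18, Theorem 4.4] proves that, for almost all small $a\ge0$, a zero curve $\gamma$ leads from $(0,a)$ to a solution.

The cube in (1.3) has a technical purpose: the parametrized Sard theorem [4] requires a $C^2$ map. Does that second derivative have a price? One might expect $\gamma$ to behave like a regularization path, with $\lambda$ increasing steadily toward an easily described limit. However, a $C^2$ complementarity function is flat to second order at the origin. This makes the term $(1-\lambda)(x-a)$ act as a *nonconvex* regularization, with three consequences.

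1. For every regular $C^2$ complementarity function, there are almost perfectly conditioned separable quadratics on which $\gamma$ turns at least $3^n-1$ times when $a$ is small (Theorem 4.1). If any one of these three hypotheses is dropped, turning points can be eliminated for all convex problems (Theorem 3.1).
2. For the cubic, convex quadratic $f$, and $a>0$, the regularization tends to an Itakura–Saito divergence on the solution set. It is convex there when $a$ is large (Theorem 5.1).
3. For the cubic and $a\in[0,1]^n$, approximating the solution that $\gamma$ reaches is PSPACE-hard for nonnegative least squares problems (Theorem 6.1). Some solution of such a problem can be found in polynomial time.

Exponential lower bounds are known for several other paths associated with convex problems. They count the pivots of complementary pivoting [6], the bends of a regularization path [10], or the total curvature of the central path [1]. In those results the path parameter is monotone. Limits of interior trajectories for monotone problems are studied in [13], and probability-one homotopies for nonsmooth formulations in [3].

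The closest earlier work is that of Goldberg, Papadimitriou, and Savani [11]. They obtain exponentially many reversals and PSPACE-complete end points for homotopies for Brouwer functions and games, where finding any solution is already PPAD-complete. Here both phenomena occur on convex quadratic programs, and the homotopy map itself creates them. Fearnley and Savani [8] proved an analogous hardness result for the simplex method. No such result seems to have been published for (1.2).

Section 2 gives background, and §3 the cases without turning points. The three results are then proved in §§4–6.

## 2. Background and notation

Let $E^n$ denote Euclidean space, $e$ the vector of ones, and $t_+=\max(t,0)$. Vector inequalities are componentwise. Throughout, $f$ is $C^3$ and convex, the solution set of (1.1) is nonempty and bounded, and $a\ge0$.

A *complementarity function* is a $C^1$ function $\phi:E^2\to E$ having the same sign as $\min(s,t)$. It is *regular* if $\phi_s(0,t)>0$ for all $t>0$. If regularity fails at $t$, then row $i$ of $DK$ vanishes at every solution with $x_i=t$. The cubic is regular and $C^2$.

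For $0<\lambda<1$ put $\mu=(1-\lambda)/\lambda$. The zeros of $\rho_a$ are given by
$$\phi\big(F_i(x),x_i\big)=\mu(a_i-x_i),\qquad i=1,\dots,n. \tag{2.1}$$

**Lemma 2.1.** *Every solution of (2.1) has $x\ge0$. If $x_i>a_i$, then $F_i<0$. If $x_i\le a_i$, then $F_i\ge0$. If $x_i<a_i$, then both $x_i$ and $F_i$ are positive. Moreover, $f(x)\le f(a)$.*

*Proof.* Compare signs in (2.1). The first four assertions follow, and they give $F(x)\cdot(a-x)\ge0$. Convexity gives the last. □

A *zero path* is a continuous path in $\rho_a^{-1}(0)\cap\{0\le\lambda<1\}$ that starts at $(0,a)$ and has $\lambda\to1$. An *end point* is a point $\bar x$ such that $(1,\bar x)$ is an accumulation point of a zero path. Every end point solves (1.1).

The level sets of $f$ in the orthant are bounded [17, Lemma 3.1 is not needed; see 15, §8], so by Lemma 2.1 the zero set is bounded for every $a\ge0$. If $\phi$ is $C^2$, then [18, Lemmas 2.1–2.3] provide a smooth zero path $\gamma$ for almost all $a\ge0$. A *turning point* is a local extremum of $\lambda$ in the interior of $\gamma$.

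For the cubic and quadratic $f$, a zero path exists for every $a\ge0$. Indeed, the Leray–Schauder continuation theorem joins $(0,a)$ to $\lambda=1$ by a connected set of zeros, and the components of a semialgebraic set are path connected.

## 3. Homotopies without turning points

Let $\psi(s,t)=s+t-\sqrt{s^2+t^2}$ be the Fischer–Burmeister function [9]. It has the sign of $\min(s,t)$ and is nondecreasing in each argument.

**Theorem 3.1.** *In each of the following cases, $D_x\rho_a$ is nonsingular at every zero with $0\le\lambda<1$, so there are no turning points.*

(i) *$\phi=s|s|+t|t|-(s-t)^2$ and $a>0$. This function is regular and has a Lipschitz gradient, but is not $C^2$.*

(ii) *$\phi=\psi^3$ and $a\ge0$. This function is $C^2$ but not regular.*

(iii) *$\phi=\big[1-(1-s^2-t^2)_+^3\big]\psi$ and $a\ge e$. This function is $C^2$ and regular.*

*Proof.* Near the origin, the functions in (ii) and (iii) are sums of positively homogeneous functions of degree at least three that are smooth elsewhere. They are therefore $C^2$. The other stated properties of $\phi$ are immediate.

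At $\lambda=0$, $D_x\rho_a=I$. Otherwise
$$D_x\rho_a=\lambda\big(D_1\nabla^2f+D_2\big),\qquad D_1=\operatorname{diag}(\phi_s),\quad D_2=\operatorname{diag}(\phi_t+\mu). \tag{3.1}$$
This matrix is nonsingular if $\phi_s\ge0$ and $\phi_t+\mu>0$ in every coordinate, because $D_2^{-1}D_1\nabla^2f$ then has nonnegative eigenvalues.

In (i), Lemma 2.1 gives $t=x_i>0$. If $s\ge0$, then $\phi=2st$ and both inequalities hold. If $s<0$, then $\phi=2s(t-s)$, so $\phi_s>0$ and $\phi_t=2s$. By (2.1), $\mu=-2s(t-s)/(t-a_i)>-2s$.

In (ii), both partial derivatives are nonnegative everywhere. In (iii), they are nonnegative in the closed positive quadrant and outside the unit disk. Lemma 2.1 places each pair $(F_i,x_i)$ in one of these two regions. □

Each case gives up exactly one hypothesis of the next theorem.

## 4. Separable quadratic programs

**Theorem 4.1.** *Let $\phi$ be a regular $C^2$ complementarity function, and let $\varepsilon>0$. There are constants $d,C>0$ and $0<\lambda'<\lambda''<1$, independent of $n$, with the following property. For every $n$ there are $\delta>0$ and*
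$$f(x)=\tfrac12\sum_{i=1}^n d_i(x_i-b_i)^2,\qquad d\le d_i\le(1+\varepsilon)d,\quad 1\le b_i\le2,$$
*such that, for all $0\le a\le\delta e$, every zero path crosses the slab $\lambda'\le\lambda\le\lambda''$ at least $3^n$ times and has length at least $3^n/C$. In particular, $\gamma$ has at least $3^n-1$ turning points.*

The proof first produces a fold in one variable and then nests $n$ folds. The resulting recursion is in the spirit of Klee and Minty [12].

**Lemma 4.1.** *A $C^2$ complementarity function satisfies $\nabla\phi(z)=o(\|z\|)$ as $z\to0$.*

*Proof.* Since $\phi$ vanishes on both nonnegative half-axes, $\nabla\phi$, $\phi_{ss}$, and $\phi_{tt}$ vanish at $0$. Hence $\phi(t,t)=\phi_{st}(0)t^2+o(t^2)$. This has the sign of $t$, so $\phi_{st}(0)=0$. □

Put
$$\Phi(p,t)=-\phi(-p,t),\qquad h_{c,b}(t)=\frac{\Phi\big(c(1-t/b),\,t\big)}{t},\quad 0<t\le b.$$
For $t\ge0$, $\Phi(0,t)=0$, and $\Phi(p,t)>0$ when $p>0$. Say that $h=h_{c,b}$ has a *fold* $[m,M]$ *at* $\alpha<\beta$ if
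$$h(\alpha)=m<M=h(\beta),\qquad h\ge m\ \text{ on }(0,\beta],\qquad h\le M\ \text{ on }[\alpha,b].$$

**Lemma 4.2.** *Let $\phi$ be regular and $C^2$, and let $0<\epsilon\le1$. There are $\ell_0,P_0,r>0$ with the following property. For every $n$ there are $c_i\in[P_0,(1+\epsilon)P_0]$ and $b_i\in[1,1+\epsilon]$ such that $h_{c_i,b_i}$ has a fold $[m_i,M_i]$ at points $\alpha_i\le r/2$ and $\beta_i\ge r$, and*
$$m_1<\dots<m_n<2\ell_0<3\ell_0<M_n<\dots<M_1. \tag{4.1}$$

*Proof.* All limits below are uniform in $b\in[1,2]$.

(i) *The top of the fold.* Let $k_b(t)=\phi_s(0,t)(1-t/b)/t$. It is positive on $(0,b)$, and it tends to zero as $t\to0$ by Lemma 4.1. Its maximum $\Theta(b)$ is therefore attained, and is strictly increasing in $b$. Fix $0<r<1/2$ such that
$$\|\nabla\phi(z)\|\le\tfrac18\Theta(1)\|z\|\qquad\text{for }\|z\|\le2r. \tag{4.2}$$
Then $k_b$ attains its maximum in $[r,b]$. By regularity and the mean value theorem, as $c\to0$,
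$$h_{c,b}(t)=c\,k_b(t)(1+o(1))\quad\text{uniformly on }[r,b]. \tag{4.3}$$
Hence $M(c,b):=\max_{[r,b]}h_{c,b}=c\,\Theta(b)(1+o(1))$.

(ii) *The bottom of the fold.* For $\ell>0$ define
$$Z_\ell=\{(p,t)\in[0,1]\times[0,r]\mid\Phi(p,t)\le\ell t\},$$
$$P(\ell)=\max_{Z_\ell}p,\qquad c(b,\ell)=\max_{Z_\ell}\frac{p}{1-t/b}.$$
Let $\ell\to0$. Compactness gives $P(\ell)\to0$. Since $\Phi(t,t)=o(t^2)$, for each fixed $R>0$ the point $(R\ell,R\ell)$ eventually belongs to $Z_\ell$. Thus $P(\ell)/\ell\to\infty$.

Let $(p,\alpha)$ attain $c(b,\ell)$. Then $p\ge P(\ell)/2$, so $\alpha>0$ and $\Phi(p,\alpha)/p\le2\ell r/P(\ell)\to0$. Regularity forces $\alpha\to0$. Consequently
$$P(\ell)\le c(b,\ell)=P(\ell)(1+o(1)). \tag{4.4}$$

(iii) *Verification.* Put $c=c(b,\ell)$ and $h=h_{c,b}$, and let $\beta$ attain $M(c,b)$. We show that, for small $\ell$, $h$ has the fold $[\ell,M(c,b)]$ at $\alpha,\beta$.

If $h(t)<\ell$ for some $t\le r$, then the point $(c(1-t/b),t)$ could be moved to larger $p$ within $Z_\ell$. This contradicts the definition of $c$. So $h\ge\ell$ on $(0,r]$, and $h(\alpha)=\ell$. On $[r,\beta]$, (4.3) bounds $h(t)/h(\beta)$ below by a positive constant. Since $h(\beta)/\ell\to\infty$, it follows that $h\ge\ell$ there too.

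It remains to bound $h$ above on $[\alpha,r]$. If $c\le t\le r$, integrating $\Phi_p$ from $p=0$ and using (4.2) gives $h(t)\le c\,\Theta(1)/4$. If $\alpha\le t\le c$, integrate along the segment from $(p,\alpha)$ to $(c(1-t/b),t)$. It has length at most $2t$ and lies in the disk of radius $2c$, so $h(t)\le\ell+c\,\Theta(1)/2$. For small $\ell$, both bounds are less than $M(c,b)$.

(iv) *Nesting.* Fix $\ell_0$ so small that (iii) holds, with $\alpha\le r/2$, for all $\ell\le2\ell_0$. Put $P_0=P(\ell_0)$ and $\hat M(b)=M(c(b,\ell_0),b)$. By (i) and (ii), $\ell_0$ can also be taken so small that
$$c(b,\ell_0)<(1+\epsilon)P_0,\qquad\hat M(b)>3\ell_0,\qquad\hat M(1)<\hat M(1+\epsilon).$$
Since $\hat M$ is continuous, there are $b_1,\dots,b_n\in[1,1+\epsilon]$ with $\hat M(b_1)>\dots>\hat M(b_n)$. As $\ell\downarrow\ell_0$, the compact sets $Z_\ell$ decrease to $Z_{\ell_0}$, so $c(b_i,\ell)\downarrow c(b_i,\ell_0)$. Choose $\ell_0<m_1<\dots<m_n$ sufficiently close to $\ell_0$, and put $c_i=c(b_i,m_i)$ and $M_i=M(c_i,b_i)$. □

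*Proof of Theorem 4.1.* Apply Lemma 4.2 with $(1+\epsilon)^2\le1+\varepsilon$. Put $d_i=c_i/b_i$ and $d=P_0/(1+\epsilon)$, and set $m_{n+1}=2\ell_0$ and $M_{n+1}=3\ell_0$. Choose $\vartheta>1$, and then $0<\delta<\min\alpha_i$, so that for $i\le n$
$$\vartheta m_i<m_{i+1},\qquad\vartheta M_{i+1}<M_i,\qquad\frac{\alpha_i}{\alpha_i-\delta}\le\vartheta.$$
By Lemma 2.1, every zero with $0<\lambda<1$ has $a_i<x_i<b_i$. Equation (2.1) then reads
$$\mu=h_{c_i,b_i}(x_i)\,\frac{x_i}{x_i-a_i},\qquad i=1,\dots,n. \tag{4.5}$$

Call a piece of a zero path an *$i$-crossing* if $\mu>\vartheta M_i$ at one end and $\mu<m_i$ at the other. Let $i\le n$. By (4.5), $x_i<\alpha_i$ at the first end and $x_i>\beta_i$ at the second. Going from the first end to the second, one therefore meets a point with $x_i=\alpha_i$ and later a point with $x_i=\beta_i$. At these points, respectively,
$$\mu\le\vartheta m_i<m_{i+1}\qquad\text{and}\qquad\mu\ge M_i>\vartheta M_{i+1}.$$
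Thus each $i$-crossing splits into three $(i+1)$-crossings.

Every zero path contains a 1-crossing. It therefore contains $3^n$ consecutive crossings of $2\ell_0\le\mu\le3\ell_0$, in alternating directions. It also contains $3^{n-1}$ nonoverlapping $n$-crossings, and $x_n$ moves by at least $r/2$ on each. □

**Corollary 4.1.** *Suppose in addition that $\phi$ is positively homogeneous, as the cubic is. For every $R>0$, the vector $b$ can be rescaled so that, for all $0\le a\le Re$, every zero path reverses direction in $\lambda$ at least $3^n-1$ times and has length at least $3^n\|b\|_\infty/(2C)$.*

*Proof.* If $\phi$ has degree $k$, then (2.1) is preserved when $x,a,b$ are multiplied by $R/\delta$ and $\mu$ by $(R/\delta)^{k-1}$. The length bound above used only the motion of $x_n$. □

The problem separates, but the homotopy does not, because all coordinates share one $\lambda$. Whenever a coordinate passes through its fold, every later coordinate must retrace its own.

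## 5. Convex quadratic programs

From now on $\phi$ is the cubic and $\nu=\mu/3$. The cubic is symmetric and equals $s(3t^2-3ts+2s^2)$ for $s\le t$. If $x_i>a_i$ and $p=-F_i$, then (2.1) becomes
$$p(x_i+p)+\frac{2p^3}{3x_i}=\nu\Big(1-\frac{a_i}{x_i}\Big),\qquad\text{so}\qquad 0<p\le\min\Big(\sqrt\nu,\ \frac{\nu}{x_i}\Big). \tag{5.1}$$
For large $x_i$ this says $F_i+\nu/x_i\approx0$, which is the stationarity condition for a concave logarithmic penalty. The next theorem makes this exact at $\lambda=1$.

**Theorem 5.1.** *Let $\phi$ be the cubic, let $a>0$, and let $f$ be a convex quadratic whose solution set $X$ is nonempty and bounded. Let $S$ be the set of indices $i$ with $y_i>0$ for some $y\in X$. Then every end point $\bar x$ has $\bar x_S>0$ and is a critical point, on the affine hull of $X$, of the Itakura–Saito divergence*
$$I_a(y)=\sum_{i\in S}\Big(\frac{a_i}{y_i}-\log\frac{a_i}{y_i}-1\Big).$$
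*If $y\le2a$ for all $y\in X$, then every zero path converges to the unique minimizer of $I_a$ on $\{y\in X\mid y_S>0\}$.*

*Proof.* Write $f(x)=\frac12x^tQx+q^tx$, up to a constant. For $y\in X$, $f$ is constant between $\bar x$ and $y$, so $Q(y-\bar x)=0$ and $q^t(y-\bar x)=0$. Hence $F$ is constant on $X$, $F_S(\bar x)=0$, and
$$\sum_{i\in S}F_i(x)(y_i-\bar x_i)=0\qquad\text{for all }x. \tag{5.2}$$

Take zeros tending to $(1,\bar x)$, and let $i\in S$. If $\bar x_i>0$, then (2.1) gives $F_i/\nu\to(a_i-\bar x_i)/\bar x_i^2$. If $\bar x_i=0$, then eventually $F_i$ and $x_i$ are positive and $\phi(F_i,x_i)\le3F_i\max(F_i,x_i)^2$. In that case $F_i/\nu\to+\infty$.

Divide (5.2) by $\nu$. Choosing $y$ with $y_S>0$ excludes the second case. Passing to the limit for arbitrary $y\in X$ then gives $\nabla I_a(\bar x)(y-\bar x)=0$.

The $i$th term of $I_a$ has second derivative $(2a_i-y_i)/y_i^3$, so it is strictly convex on $(0,2a_i]$. This proves the last assertion. □

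## 6. Nonnegative least squares

When $a$ is small, $I_a$ can have many critical points. This section shows that it is hard to tell which one is selected.

Represent bits by $\pm1$. A *Toffoli gate* negates a target bit when two other bits, its controls, both equal $1$. Eppstein [5] proves that computing the iterate $\Pi^T(s)$, given a reversible circuit $\Pi$, an input $s\in\{\pm1\}^m$, and $T$ in binary, is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$. In particular it is PSPACE-hard. With padding bits, $\Pi$ may be assumed to consist of Toffoli gates.

**Theorem 6.1.** *Let $\phi$ be the cubic. From $\Pi,s,T$ one can compute in polynomial time a rational matrix $A$ and vector $b$ such that $f(x)=\frac12\|Ax-b\|^2$ has bounded level sets in the orthant and has the following property. For every $a\in[0,1]^n$, every end point $\bar x$ satisfies*
$$\big(\Pi^T(s)\big)_i\,(\bar x_{2i-1}-\bar x_{2i})\ge4,\qquad i=1,\dots,m.$$
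*Hence it is PSPACE-hard to approximate an end point to within $1$ in the maximum norm, however $a$ is chosen in the unit cube.*

In the construction, a sensor measures $\nu$ and drives a clock. The clock moves a polytope, and the concave penalty in (5.1) holds a register at one of its vertices. Latches then copy the register, and the computation is undone.

Encoding gates by squares with rapidly decreasing weights follows [7]. Clocked simulation in a symmetric system appears in [16], and undoing a computation after copying its output is due to Bennett [2].

**The register.** Give each gate of $\Pi$ three phases, for a total of $N$ phases indexed modulo $N$. In each phase, encode a string $s'$ as the vector $(0,5s')$, with coordinates $0,\dots,m$, with one exception. If both controls of the current gate equal $1$, replace the pair (target coordinate, coordinate $0$) by the target bit times
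$$(5,0),\qquad(3,4),\qquad(-3,4)$$
in the gate's three phases. The next phase encodes the output of the gate, so it continues this list with $(-5,0)$.

Let $V_k$ be the set of codes in phase $k$. All codes have the same norm. The set $V_k$ is a sum of *blocks* with disjoint supports: one set of eight vectors, and $m-3$ sets of two. Every block has diameter less than $18$. Write $k(B)$ for the phase of block $B$.

A code in $V_k$ is within distance $6$ of its successor in $V_{k+1}$. All other pairs in $V_k\times V_{k+1}$ are at distance at least $8$. Let $v^0=(0,5s),v^1,\dots,v^{NT}=(0,5\Pi^T(s))$ be the successive codes, and let $v^j_B$ be the component of $v^j$ in a block $B$ of its phase. Equal norms and integrality give
$$(v^j_B-v)\cdot v^{j'}\ge1\qquad\text{for }v\in B\setminus\{v^j_B\},\quad|j-j'|\le1. \tag{6.1}$$

**The clock.** Define three functions of $\nu\in[0,4]$ by linear interpolation in this table.

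| $\nu$ | 0 | 0.001 | 0.005 | 0.01 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|---|
| $\kappa^*$ | 2 | 2 | 0 | 0 | 0 | 0 | 2 |
| $\tau$ | 0 | 0 | 0 | $NT$ | $NT$ | 0 | 0 |
| $\theta^*$ | 200 | 200 | 0 | 0 | 0 | 0 | 0 |

The phase weights, which sum to one, and the intended register value are
$$c_k^*=\big(1-\operatorname{dist}(\tau,k+N\mathbb Z)\big)_+,\qquad w^*=\kappa^*v^0+\sum_{j=0}^{NT}(1-|\tau-j|)_+\,v^j.$$

The functions $\kappa^*,\theta^*,c_k^*$ occur among the values of a program
$$z_j^*=\big(L_j(\nu,z_1^*,\dots,z_{j-1}^*)\big)_+,\qquad j=1,\dots,J,$$
of polynomial size, in which the $L_j$ are rational affine functions. Only the distance needs explanation. Start with $t=\tau+N-k\in[0,2^IN]$, where $I=\lceil\log_2(T+1)\rceil$. Apply $t\mapsto|t-2^iN|$ for $i=I-1,\dots,0$, and finish with $N/2-|t-N/2|$. Each absolute value is $t_++(-t)_+$.

**The objective.** Let $\omega$ be a small power of $1/4$, and put
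$$W_j=\omega^{j+2},\qquad\zeta=W_{J+2},\qquad\eta=\zeta^6,\qquad\delta=\zeta^{15}.$$
The coordinates of $x$ are:

- the latch variables $l_1^+,l_1^-,\dots,l_m^+,l_m^-$, listed first;
- a sensor variable $\xi$, and variables $u_i^\pm$ for $0\le i\le m$;
- $\eta$ times each of the *small variables* $z_j$ ($1\le j\le J$), $y_{B,v}$ ($v\in B$), and $r_i^\pm$ ($1\le i\le m$).

Let $\kappa,\theta,c_k$ denote those $z_j$ that correspond to $\kappa^*,\theta^*,c_k^*$. Put
$$\sigma=\omega^{-1}(\omega^{-1}-\xi),\qquad Y_B=\sum_{v\in B}y_{B,v},\qquad w=\kappa v^0+\sum_B\sum_{v\in B}y_{B,v}\,v,$$
and define
$$\begin{aligned}2f={}&(\xi-\omega^{-1})^2+\sum_{j=1}^JW_j\big(z_j-L_j(\sigma,z_1,\dots,z_{j-1})\big)^2+W_{J+1}\sum_B(Y_B-c_{k(B)})^2\\&+\sum_{i,\pm}(u_i^\pm-\zeta^{-1}\mp\zeta w_i)^2+\zeta^5\sum_{i,\pm}(r_i^\pm+l_i^\pm\mp w_i-\theta)^2+\sum_i(l_i^++l_i^--1)^2.\end{aligned}$$
This is a sum of squares of rational affine functions. On the orthant, a bound on $f$ bounds $\xi,z,y,u,l,r$ in turn.

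Below, $O(\cdot)$ hides factors that are independent of $\omega$ and at most exponential in a fixed polynomial of the input length. A sufficiently small $\omega$ therefore has polynomially many bits. Until the last step, assume $0\le a\le\delta e$.

Consider a zero with $0<\nu\le4$. By Lemma 2.1 and (5.1), every small variable $z$ satisfies
$$\partial_zf\ge-2\eta,\qquad\text{and}\qquad z>\omega\ \Longrightarrow\ -\nu/z\le\partial_zf<0. \tag{6.2}$$
In particular, if $\partial_zf=W(z-L)$ with $\eta/W\le\omega$, then $|z-L_+|\le2\omega$.

**Lemma 6.1.** *At every zero with $0<\nu\le4$, all small variables are $O(1)$, $l_i^++l_i^-\le1+2\eta$, and*
$$z_j=z_j^*(\nu)+O(\omega),\qquad Y_B=c^*_{k(B)}+O(\omega),\qquad r_i^\pm=(\theta\pm w_i-l_i^\pm)_++O(\omega).$$

*Proof.* Put $\beta_i^\pm=\partial f/\partial r_i^\pm\ge-2\eta$. Then
$$\partial f/\partial l_i^\pm=l_i^++l_i^--1+\beta_i^\pm, \tag{6.3}$$
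and Lemma 2.1 gives the bound on $l_i^++l_i^-$. The formula for $r_i^\pm$ follows from (6.2).

Let $Z$ be the maximum of $1$, $|\sigma|$, and all small variables. The residual $u_i^\pm-\zeta^{-1}\mp\zeta w_i$ equals $\partial f/\partial u_i^\pm$. It is at least $-2$, and it is negative unless $u_i^\pm\le\delta$. It is therefore $O(Z)$. Hence the terms containing $u$ or $r$ contribute $O(\zeta Z)$ to the derivatives in $z_j$ and $y_{B,v}$. Thus
$$\partial_{z_j}f=W_j\big(z_j-L_j+O(\omega Z)\big),\qquad\partial_{y_{B,v}}f=W_{J+1}\big(Y_B-c_{k(B)}+O(\omega Z)\big).$$
By (6.2),
$$z_j=(L_j)_++O(\omega Z),\qquad Y_B=c_{k(B)}+O(\omega Z). \tag{6.4}$$
Forward substitution gives $Z=O(1+|\sigma|+\omega Z)$, and hence $Z=O(1+|\sigma|)$.

Now put $p=-\partial f/\partial\xi=\omega(\sigma+O(\omega Z))$. If $\xi\le\delta$, then $\sigma$ is large and positive, so $p>0$, contrary to Lemma 2.1. Thus (5.1) applies to $\xi$.

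The bounds $p\le2$ and $|\sigma|\le1+2p/\omega$ give $\xi\ge\omega^{-1}-5$. Then $p\le4/\xi=O(\omega)$, so $\sigma$ and $Z$ are $O(1)$. Equation (5.1) now reads $\sigma=\nu+O(\omega)$. Forward substitution in (6.4) completes the proof. □

**Lemma 6.2.** *On every zero path, $w=w^*(\nu)+O(\omega)$ whenever $0.001\le\nu\le4$.*

*Proof.* Put $p=-\partial f/\partial u_i^\pm\le2$, so that $u_i^\pm+p=\zeta^{-1}\pm\zeta w_i$. Then $u_i^\pm\ge\zeta^{-1}-3$, and (5.1) gives $p=O(\zeta)$ and $p(u_i^\pm+p)=\nu+O(\zeta^4)$. Therefore
$$p=\nu\zeta(1\mp\zeta^2w_i)+O(\zeta^5).$$
The terms containing $r$ contribute $O(\zeta^5)$ to the derivative in $y_{B,v}$, so
$$\partial_{y_{B,v}}f=W_{J+1}(Y_B-c_{k(B)})-2\nu\zeta^4\,v\cdot w+O(\zeta^5).$$
Comparing two variables of one block by (6.2) yields
$$y_{B,v}>\omega\ \Longrightarrow\ (v'-v)\cdot w\le O(\omega)\quad\text{for all }v'\in B. \tag{6.5}$$

Suppose $\|w-w^*\|\le1/20$. Blocks with $c^*_{k(B)}=0$ contribute $O(\omega)$ to $w$. Any other block belongs to the phase of some $v^j$ with $|\tau-j|<1$. Since $\tau=0$ whenever $\kappa^*>0$, (6.1) gives $(v^j_B-v)\cdot w^*\ge1$ for $v\ne v^j_B$. Hence $(v^j_B-v)\cdot w\ge1/10$, and (6.5) forces $y_{B,v}\le\omega$. By Lemma 6.1, $w=w^*+O(\omega)$. In particular, no zero in the slab $0.001\le\nu\le4$ has $\|w-w^*\|=1/20$.

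On both faces of the slab, $\kappa^*=2$ and $\tau=0$. Every zero there has $s_iw_i\ge5-O(\omega)$ for $1\le i\le m$. So (6.5) selects $v^0_B$ in each block of phase $0$, and again $w=w^*+O(\omega)$. A zero path can enter the slab only through a face, and continuity finishes the proof. □

*Proof of Theorem 6.1.* Fix a zero path and an index $i$, and drop the subscript. By symmetry assume $(\Pi^T(s))_i=1$. By (6.3),
$$p^\pm:=-\partial f/\partial l^\pm=1-l^+-l^--\beta^\pm.$$
For $\nu\le4$, Lemma 6.1 gives $\beta^\pm=O(\omega)$. Let $a^\pm$ be the entries of $a$ corresponding to $l^\pm$.

(i) *The range $0.01\le\nu\le2$.* Here $w_i=5+O(\omega)$ and $\theta=O(\omega)$. Thus $r^+>3$, so $\beta^+<0$, while $\beta^-\ge4\zeta^5$. Hence $p^+-p^-\ge4\zeta^5$.

Both $l^\pm$ exceed $a^\pm$. If one did not, Lemma 2.1 would give $l^++l^-\ge1-O(\omega)$. Equation (5.1) for the other would then give $\nu=O(\omega)$, which is false.

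So $p^\pm>0$ and $\Phi(p^\pm,l^\pm)=3\nu(l^\pm-a^\pm)$, where $\Phi(p,l)=2p^3+3lp^2+3l^2p$. Subtracting these two equations gives
$$\begin{aligned}3(l^+-l^-)\big[\nu-p^+(1-\beta^+)\big]&=\Phi(p^+,l^-)-\Phi(p^-,l^-)+3\nu(a^+-a^-)\\&\ge2(4\zeta^5)^3-6\delta>0.\end{aligned} \tag{6.6}$$
Thus $l^+\ne l^-$ throughout this range. At $\nu=2$ the bracket is positive, because $p^+\le1-\beta^+\le1+2\eta$. Therefore $l^+>l^-$ at $\nu=2$.

(ii) *The level $\nu=0.01$.* Here $l^+>l^-$ if and only if $l^+>2/3$. One direction follows from $l^++l^-\le1+2\eta$. For the other, suppose $l^+>l^-$. Then (6.6) gives $p^+<\nu$, so $l^++l^->0.99$ and $l^+>0.49$. Equation (5.1) gives $1-O(\omega)<l^++0.02$.

(iii) *The range $0<\nu\le0.01$.* First, $|\beta^\pm|\le\nu/100$. For $\nu\ge0.001$ this follows from $\beta^\pm=O(\omega)$. For $\nu\le0.001$, Lemma 6.1 gives $\|w\|_\infty\le16$ and $r^\pm>100$, so it follows from (6.2).

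Suppose $l^+=2/3$. By (5.1), $0<p^+\le1.5\nu$. Hence $0.31\le l^-\le0.34$ and $0<p^-\le1.52\nu$. The left side of (5.1) for $l^-$ is then less than $0.6\nu$, while the right side is $\nu(1-O(\omega))$. This contradiction shows that $l^+\ne2/3$.

Now follow the path from the last time at which $\nu=2$. Call a point *correct* if $\nu\ge0.01$ and $l^+>l^-$, or if $\nu\le0.01$ and $l^+>2/3$. By (i)–(iii), correctness holds initially and is locally constant along the path. Every end point therefore has $l^+\ge2/3$ and $l^+-l^-\ge1/4$.

Finally, replace $b$ by $b/\delta$. As in Corollary 4.1, this multiplies the admissible starts and their end points by $1/\delta\ge16$. □

The argument follows the pattern of the prototype convergence proof in [18]: it exhibits surfaces that the zero curve cannot cross. Undoing the computation is what closes the trap. The curve may turn back at very small $\nu$, but the register then has only one state in which it can reenter the slab of Lemma 6.2.

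These are worst-case results for the canonical map (1.2), with the objective scaled as given. They do not cover the maps in Theorems 5.1 and 6.1 of [18], which keep both arguments of the cubic positive. For (1.2) itself, Theorem 3.1(iii) gives a remedy. It keeps two derivatives and regularity, and from any start $a\ge e$ it has no turning points on a convex problem.
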